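# The Limits of Optimization under the Independent Check for Recognition Algorithms with Representative Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Voting by admissible conjunctions with nonnegative weights is considered for training and test tables on which an error-free algorithm exists. An algorithm is constructed in polynomial time that recognizes as many objects as there are in the larger test class, and one more if the classes have equal size. Under the Exponential Time Hypothesis, this guarantee is shown to be almost the best possible. No polynomial-time method always exceeds the size of the larger class, even when the class sizes differ only polylogarithmically. For equal classes, the guaranteed excess over one half is at most a polylogarithmic number of objects. A weaker bound is derived from P ≠ NP. An unconditional example shows that the guarantee is exact for conjunctions spanned by few test objects.

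## 1. DEFINITIONS, NOTATION, AND FORMULATION OF THE PROBLEM

We study the family of recognition algorithms of Zhuravlev [1]. Objects are binary vectors belonging to two disjoint classes $K_1$ and $K_2$. The training table consists of nonempty sets $\tilde K_1\subseteq K_1$ and $\tilde K_2\subseteq K_2$. The test table consists of nonempty sets

$$A\subseteq K_1,\quad |A|=m,\qquad B\subseteq K_2,\quad |B|=q.$$

All rows of the two tables are distinct. Polynomial time means deterministic time polynomial in the total size of both tables. The symbol $\log$ denotes the binary logarithm.

An elementary conjunction $Q$ *covers* $S$ if $Q(S)=1$. It is *admissible* for $K_1$ if it covers some object of $\tilde K_1$ and no object of $\tilde K_2$. Admissibility for $K_2$ is defined symmetrically. The conjunction $Q(S_1,\dots,S_p)$ *spanned* by given objects is the product of all literals that are true on each of them. If $S$ is a training object and $S'$ is a test object, we call $Q(S,S')$ a *pair conjunction*.

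An algorithm is given by two disjunctive normal forms (DNFs) $\mathcal D_1,\mathcal D_2$, weights $W(Q)$ of their conjunctions, and weights $W(S)$ of the training objects. The DNF $\mathcal D_i$ consists of conjunctions admissible for $K_i$ and covers $\tilde K_i$. The weights are nonnegative, as in problem (10) of [1]. The estimates are

$$\Gamma_i(S)=\sum_{Q\in\mathcal D_i}w(Q)Q(S),\qquad w(Q)=W(Q)\sum_{S'\in\tilde K_i}W(S')Q(S').\tag{1}$$

An object is *recognized* if the estimate for its own class is strictly greater than the other estimate. The independent check functional $\varphi_{in}$ is the fraction of recognized test objects.

Any nonnegative values $w(Q)$ can be obtained with all $W(S)=1$. Any set of admissible conjunctions can be completed to a DNF of the required kind by adding conjunctions $Q(S)$ of single training objects, and these cover no test objects. We therefore specify an algorithm by listing admissible conjunctions and their values $w(Q)$.

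**Definition 1.** A pair of tables is *solvable* if some algorithm has $\varphi_{in}=1$ on it.

In [1], the optimum under the sliding check is found exactly and in polynomial time. For the independent check, two sets of test objects are removed from the optimization problem:

- $\mathcal M_1$ contains the objects covered by an admissible conjunction of their own class that covers no test object of the other class.
- $\mathcal M_2$ contains the objects covered by no admissible conjunction of their own class.

Errors are then corrected one at a time by adding pair conjunctions or conjunctions that absorb them. No bound on the final accuracy is given. We ask what accuracy these techniques, or any other efficient method, can guarantee on solvable pairs.

The guarantee is $\max(m,q)$ objects, and $q+1$ objects when $m=q$ (Theorem 1). Under the Exponential Time Hypothesis (ETH), there is a constant $c$ for which the following holds (Theorem 4). The first guarantee cannot be raised by one object, even if $|m-q|\le(\log q)^c$, and the second cannot be raised above $q+(\log q)^c$. Theorem 5 gives a weaker bound assuming only P ≠ NP.

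The closest earlier results concern maximum consistent subsystems of linear inequalities [2]. In particular, for every constant $\varepsilon>0$, it is NP-hard to find a halfspace with accuracy $1/2+\varepsilon$ when some conjunction has accuracy $1-\varepsilon$ [3]. Such results require an inconsistent system, since a consistent one is solved by linear programming. Here an error-free algorithm exists, and the difficulty lies in choosing the DNFs. Other decision and counting problems for admissible conjunctions are studied in [4], and the typical number of solutions of the related enumeration problems in [5]. We know of no earlier bound on the accuracy attainable on solvable pairs.

## 2. THE ACCURACY ATTAINABLE WITH PAIR CONJUNCTIONS

**Theorem 1.** *For a solvable pair, one can construct in polynomial time an algorithm that recognizes at least $\max(m,q)$ test objects, and at least $q+1$ if $m=q$. Only pair conjunctions vote on the test objects in this algorithm.*

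**Proof.** Every test object $S'$ is covered by an admissible conjunction of its own class. That conjunction covers a training object $S$, so $Q(S,S')$ is also admissible. Find one such pair conjunction for each $S'$ and denote it by $Q_{S'}$. The conjunctions $Q_a$, $a\in A$, with unit weights recognize all of $A$. Likewise, the conjunctions $Q_b$ recognize all of $B$. This proves the first bound.

Let $m=q$. Adding the inequalities satisfied by an error-free algorithm gives

$$\sum_{a\in A}\bigl(\Gamma_1(a)-\Gamma_2(a)\bigr)+\sum_{b\in B}\bigl(\Gamma_2(b)-\Gamma_1(b)\bigr)>0.$$

By (1), some admissible conjunction $Q$ covers more test objects of its own class than of the other. By symmetry, let its class be $K_1$, and let $S\in\tilde K_1$ be covered by $Q$.

Form a bipartite graph. Its left vertices are the objects $a\in A$ for which $Q(S,a)$ is admissible, and $a$ is joined to the objects of $B$ covered by $Q(S,a)$. The objects of $A$ covered by $Q$ violate Hall's condition. Hence, a maximum matching computation finds a set $A'$ of left vertices whose neighborhood $B'$ satisfies $|B'|<|A'|$. Since $S$ is unknown, we try every training object of either class.

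Give weight $q+1$ to the conjunctions $Q(S,a)$, $a\in A'$, and weight 1 to the conjunctions $Q_b$, $b\in B$. All objects of $A'\cup(B\setminus B')$ are recognized, and there are at least $q+1$ of them. The theorem is proved.

The sign condition is essential for the lower bounds below.

**Proposition 1.** *If the weights $W(Q)$ may be negative and $\mathcal M_2=\emptyset$, then an error-free algorithm can be constructed in polynomial time.*

**Proof.** For a training object $S$, let $T_S$ be the set of test objects $S'$, of either class, for which $Q(S,S')$ is admissible for the class of $S$. Any test object other than $S'$ covered by such a conjunction belongs to $T_S$ and is closer to $S$ in the Hamming metric. Thus, these conjunctions vanish on test objects outside $T_S$, and their values on $T_S$ form a triangular matrix with unit diagonal.

The sets $T_S$ cover the test table. Therefore, admissible pair conjunctions span all real functions on that table. It remains to solve the linear equations $\Gamma_1-\Gamma_2=1$ on $A$ and $\Gamma_1-\Gamma_2=-1$ on $B$. The proposition is proved.

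## 3. TABLES ASSOCIATED WITH A COVERING SYSTEM

Throughout this section, the integers $g,m,q$ satisfy

$$1\le g\le q/4,\qquad q\le m\le q+2g-1.\tag{2}$$

We first give a condition under which no choice of weights yields much more than one half.

**Proposition 2.** *Suppose that an algorithm has the following properties:*

*(a) every conjunction of $\mathcal D_1$ that covers an object of $A$ covers all of $B$ and at most $m-3q/4$ objects of $A$;*

*(b) every conjunction of $\mathcal D_2$ that covers an object of $B$ covers at least $m-g$ objects of $A$ and at most $q/4$ objects of $B$.*

*Then it recognizes at most $q+2g-1$ test objects.*

**Proof.** Set $w(Q)=0$ for every conjunction that covers no test object of its own class. Recognized objects remain recognized. Let $A'\subseteq A$ and $B'\subseteq B$ be the sets now recognized. If either is empty, then $|A'|+|B'|\le m$, and we are done.

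Otherwise, let $w_i$ be the sum of $w(Q)$ over $\mathcal D_i$. Since $A'\ne\emptyset$, we have $w_1>0$. For $b\in B'$, we have $w_1=\Gamma_1(b)<\Gamma_2(b)\le w_2$. Rescale so that $w_2=1$ and $w_1=\lambda\in(0,1)$. Summation over $B'$ and over $A'$ gives

$$\lambda|B'|<\sum_{b\in B'}\Gamma_2(b)\le q/4,\tag{3}$$

$$|A'|-g\le\sum_{a\in A'}\Gamma_2(a)<\sum_{a\in A'}\Gamma_1(a)\le\lambda\min\{|A'|,\ m-3q/4\}.\tag{4}$$

*Case 1:* $\lambda\le1/2$. By (4), $|A'|<2g$. Hence, $|A'|+|B'|\le q+2g-1$.

*Case 2:* $\lambda>1/2$. By (3), $|B'|<q/2$. By (4), $|A'|<m-3q/4+g\le m-q/2$. Hence, $|A'|+|B'|<m$.

The proposition is proved.

**Definition 2.** A *covering system* on a finite set $U$ is a collection $\mathcal F_1,\dots,\mathcal F_h$ of nonempty families of nonempty subsets of $U$. Repeated families are discarded, and $h=0$ is allowed. A set $X\subseteq U$ is a *solution* if, for every $u$, some member of $\mathcal F_u$ is contained in $X$.

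Finding a smallest solution is the minimum monotone satisfying assignment problem of depth three, also known as red–blue set cover [6, 7].

Given a covering system on $\{0,\dots,q-1\}$, we construct a pair of tables. The test objects are $a_x$, $x\in\mathbb Z_m$, and $b_y$, $y\in\mathbb Z_q$. For $C\subseteq\{0,\dots,q-1\}$, $i\in\mathbb Z_m$, and $j\in\mathbb Z_q$, put

$$A(C,i)=\{a_{x+i}:x\in C\},\qquad B(C,j)=\{b_{y+j}:y\in C\}.$$

Let $G=\{0,\dots,g-1\}$, and let $C$ range over the members of all the families. Define two collections of sets:

- $\mathcal E_1$ consists of the singletons of $A$, all sets $A(G,i)$, and all sets $A(C,i)$.
- $\mathcal E_2$ consists of the singletons of $B$ and all sets $B(C,j)$.

The training table contains objects $P_i\in K_1$ and $P_{ij}\in K_2$ for all $i\in\mathbb Z_m$ and $j\in\mathbb Z_q$. We call them *centers*. There is a feature $x_E$ for every $E\in\mathcal E_1\cup\mathcal E_2$ and a feature $z_P$ for every center $P$. Their values are as follows.

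| Object | $x_E,\ E\in\mathcal E_1$ | $x_E,\ E\in\mathcal E_2$ | $z_P$ |
|---|---|---|---|
| $a\in A$ | 1 iff $a\in E$ | 0 | 0 |
| $b\in B$ | 0 | 1 iff $b\in E$ | 0 |
| $P_i$ | 0 | 1 | 0 iff $P=P_i$ |
| $P_{ij}$ | 0 iff $E=A(G,i)$ | 0 | 0 iff $P=P_{ij}$ |

For every center and every $u=1,\dots,h$, the training table also contains a *guard* from the opposite class:

- $P_i^u\in K_2$ is obtained from $P_i$ by setting $x_{A(C,i)}=1$ for all $C\in\mathcal F_u$.
- $P_{ij}^u\in K_1$ is obtained from $P_{ij}$ by setting $x_{B(C,j)}=1$ for all $C\in\mathcal F_u$.

All rows are distinct. The construction takes time polynomial in $q$ and the size of the system.

**Proposition 3.** *(a) If $Q$ is admissible for $K_1$ and covers an object of $A$, then, for some $i$ and some solution $X$, it covers all of $B$ and no object of $A(X,i)$.*

*(b) If $Q$ is admissible for $K_2$ and covers an object of $B$, then, for some $i,j$ and some solution $X$, it covers all of $A\setminus A(G,i)$ and no object of $B(X,j)$.*

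**Proof.** (a) Let $Q$ cover $a\in A$. Suppose that it covers a guard $P_{ij}^u$. Every feature in which this guard differs from $P_{ij}$ equals 1 on the guard and 0 on $a$. Thus, $Q$ involves none of these features and covers $P_{ij}\in\tilde K_2$. This is impossible, so $Q$ covers some center $P_i$.

A literal true on both $P_i$ and $a$ is either $\bar z_{P_i}$ or $\bar x_E$ with $E\in\mathcal E_1$. All these literals are true on $B$. Since $Q(P_i^u)=0$, the conjunction contains $\bar x_{A(C_u,i)}$ for some $C_u\in\mathcal F_u$. Take $X=\bigcup_u C_u$.

(b) Let $Q$ cover $b\in B$. If it covered a guard $P_i^u$, the same argument would show that it covers $P_i\in\tilde K_1$. Hence, it covers some $P_{ij}$.

A literal true on both $P_{ij}$ and $b$ is $\bar z_{P_{ij}}$, $\bar x_{A(G,i)}$, or $\bar x_E$ with $E\in\mathcal E_2$. All these literals are true on $A\setminus A(G,i)$. Since $Q(P_{ij}^u)=0$, the conjunction contains $\bar x_{B(C_u,j)}$ for some $C_u\in\mathcal F_u$. Again take $X=\bigcup_u C_u$. The proposition is proved.

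**Theorem 2.** *Let (2) hold. If the covering system has a solution with fewer than $g/3$ elements, then the constructed pair is solvable. If every solution has at least $3q/4$ elements, then every algorithm recognizes at most $q+2g-1$ test objects.*

**Proof.** The second assertion follows from Propositions 2 and 3.

For the first, let $X$ be a solution of size $s<g/3$. Choose $C_u\in\mathcal F_u$ with $C_u\subseteq X$, and put

$$Q_i=\bar z_{P_i}\prod_{u}\bar x_{A(C_u,i)},\qquad Q_{ij}=\bar z_{P_{ij}}\,\bar x_{A(G,i)}\prod_{u}\bar x_{B(C_u,j)}.$$

Each of these conjunctions covers its center and no other training object. Thus, $Q_i$ is admissible for $K_1$ and $Q_{ij}$ is admissible for $K_2$.

Set $w(Q_i)=\lambda/m$ and $w(Q_{ij})=1/(mq)$. Every $a\in A$ lies in $A(X,i)$ for exactly $s$ values of $i$, and in $A(G,i)$ for exactly $g$ values. Every $b\in B$ lies in $B(X,j)$ for exactly $s$ values of $j$. Therefore,

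$$\Gamma_1(a)\ge\lambda\Bigl(1-\frac sm\Bigr),\quad \Gamma_2(a)=1-\frac gm,\qquad \Gamma_1(b)=\lambda,\quad \Gamma_2(b)\ge1-\frac sq.$$

By (2), $m\le2q$, so

$$\Bigl(1-\frac sq\Bigr)\Bigl(1-\frac sm\Bigr)\ge1-\frac{3s}m>1-\frac gm.$$

Hence, all test objects are recognized if $\lambda$ is less than $1-s/q$ and sufficiently close to it. The theorem is proved.

By Proposition 3, these tables have $\mathcal M_1=\emptyset$. Every solvable pair has $\mathcal M_2=\emptyset$. Thus, the reduction of [1] removes no inequalities for the solvable pairs constructed here.

## 4. ON CONJUNCTIONS SPANNED BY FEW TEST OBJECTS

For the sliding check, conjunctions spanned by at most two objects suffice to attain the optimum [1, Section 3]. For the independent check, [1, Section 6] suggests passing from pairs to triples and larger sets. The next example shows that this may bring no gain until the sets contain a constant fraction of the test table.

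Say that a conjunction admissible for $K_i$ has *order at most $r$* if it is spanned by training objects of $K_i$ together with at most $r$ test objects of $K_i$.

**Theorem 3.** *For every $q\ge4$ and $m\in\{q,q+1\}$, there is a solvable pair of size polynomial in $q$ on which every algorithm whose conjunctions have order at most $q/4$ recognizes at most $q+1$ test objects.*

**Proof.** Apply the construction of Section 3 with $g=1$ and $h=0$. The empty set is a solution, so the pair is solvable by Theorem 2.

There are no guards. Among the objects of $K_1$ in the tables, only $a$ has $x_{\{a\}}=1$. Hence, a conjunction spanned by objects of $K_1$ covers $a$ only if $a$ is one of the spanning objects. The same holds for $K_2$ and $b\in B$. Thus, a conjunction of order at most $q/4$ covers at most $q/4$ test objects of its own class.

Together with Proposition 3, this verifies the hypotheses of Proposition 2 with $g=1$. The theorem is proved.

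On these pairs, the algorithm of Theorem 1 is therefore optimal among all algorithms of order at most $q/4$. Theorem 3 does not apply to conjunctions that absorb the spanned ones. The remaining sections place no restriction on the conjunctions.

## 5. CONSTRUCTION OF HARD COVERING SYSTEMS

To apply Theorem 2, we need systems for which it is hard to distinguish a very small optimum from an optimum of at least $3q/4$.

ETH asserts that, for some $\varepsilon>0$, satisfiability of 3-CNFs in $n$ variables cannot be decided in time $O(2^{\varepsilon n})$. We use a standard consequence of the sparsification lemma [8], Dinur's PCP theorem of quasilinear length [9], and the reduction to bounded occurrence [10].

**Fact A.** *Under ETH, there are constants $\delta>0$ and $D$ with the following property. Consider CNFs with $\nu$ clauses, one to three literals per clause, and at most $D$ occurrences of each variable. No procedure running in time $2^{O(\nu^{5/6})}$ distinguishes satisfiable CNFs of this kind from those in which every assignment falsifies at least $\delta\nu$ clauses.*

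The next construction uses the birthday repetition of [11], in the partition form used in [12]. Its analysis is a subsampling argument of the kind developed for free games in [11]. We give a direct proof, modeled on the analysis of the colorability test in [13].

**Proposition 4.** *Let a CNF as in Fact A be given, with $\nu$ sufficiently large, and put $\Lambda=2^{\lceil\nu^{1/6}\rceil}$. In time $2^{O(\nu^{5/6})}$, one can either establish that it is unsatisfiable or construct a covering system on a set $U$, with $\Lambda\le|U|\le2^{O(\sqrt\nu)}$, such that:*

*(a) if the CNF is satisfiable, there is a solution of size $O(\sqrt\nu)$;*

*(b) if every assignment falsifies at least $\delta\nu$ clauses, every solution has at least $\Lambda$ elements.*

**Proof.** Put $p=\lceil\sqrt{3\nu}\rceil$ and $r=3Dp$. Divide the variables into blocks $V_1,\dots,V_p$ of size at most $p$, and put $V_i=\emptyset$ for $p<i\le r$. Each clause shares a block with fewer than $r$ other clauses. Greedy coloring therefore divides the clauses into sets $Z_1,\dots,Z_r$ so that no two clauses in one set meet the same block. In particular, $|Z_i|\le p$.

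A *label at position $i$* is an assignment to the variables of $V_i$ and $Z_i$ that satisfies $Z_i$. Labels at different positions are regarded as distinct. The clauses of $Z_i$ have no common variables, so each position has at least one label. It has at most $2^{4p}$ labels. Let $U$ consist of all labels, padded with unused elements to size $r2^{4p}$. Two labels *conflict* if they give different values to some variable.

Put $\gamma=\delta/(108D^2)$, so that $\delta\nu\ge\gamma r^2$, and put

$$d=\lfloor8\gamma^{-1}\ln\Lambda\rfloor+1,\qquad t=\lceil4\gamma^{-1}d\ln\Lambda\rceil=O(\nu^{1/3}).$$

For each sequence $u\in\{1,\dots,r\}^t$, let $\mathcal F_u$ consist of all conflict-free sets obtained by choosing one label at each position occurring in $u$. These families can be listed in time $|U|^{O(t)}=2^{O(\nu^{5/6})}$.

The restrictions of a satisfying assignment form a set of $r$ labels that contains a member of every $\mathcal F_u$. This proves (a). It also shows that the CNF is unsatisfiable if some $\mathcal F_u$ is empty. Otherwise, we have a covering system, and it remains to prove (b).

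*Step 1: any two choices of labels have many conflicts.* Choose labels $\sigma_i$ and $\tau_i$ at every position $i$. We claim that

$$|\{(i,j):\sigma_i\text{ conflicts with }\tau_j\}|\ge\gamma r^2.\tag{5}$$

Define an assignment by reading the variables of $V_j$ from $\tau_j$. If it falsifies a clause of $Z_i$, then $\sigma_i$ conflicts with $\tau_j$ for some block $V_j$ meeting that clause. Different clauses give different pairs $(i,j)$. At least $\delta\nu$ clauses are falsified, so (5) follows.

Suppose now that $X$ is a solution with $|X|<\Lambda$. We may assume that $X$ consists of labels. For $Y\subseteq X$, let $X_j(Y)$ be the set of labels in $X$ at position $j$ that conflict with no label of $Y$. Put

$$\Phi(Y)=\sum_{j=1}^r\ln\bigl(1+|X_j(Y)|\bigr).$$

Then $0\le\Phi(Y)\le r\ln\Lambda$, and no term increases when $Y$ grows. Call position $i$ *good for $Y$* if

$$\Phi(Y\cup\{\sigma\})\le\Phi(Y)-\gamma r/8\quad\text{for every }\sigma\in X_i(Y).\tag{6}$$

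In particular, $i$ is good if $X_i(Y)$ is empty.

*Step 2: every $Y$ has at least $\gamma r/4$ good positions.* Suppose not. At each position $i$ that is not good, choose $\sigma_i\in X_i(Y)$ violating (6), and choose $\tau_i$ uniformly at random from $X_i(Y)$. At good positions, choose both labels arbitrarily.

For positions $i,j$ that are not good, let $\pi_{ij}$ be the probability that $\sigma_i$ conflicts with $\tau_j$. Write $x=|X_j(Y)|\ge1$. Adding $\sigma_i$ to $Y$ decreases the $j$th term of $\Phi$ by

$$\ln(1+x)-\ln(1+x-\pi_{ij}x)\ge\frac{\pi_{ij}x}{1+x}\ge\frac{\pi_{ij}}2.$$

Since $\sigma_i$ violates (6), we obtain $\sum_j\pi_{ij}<\gamma r/4$. Fewer than $\gamma r^2/2$ ordered pairs involve a good position. The expected number of conflicts is therefore less than $3\gamma r^2/4$, contrary to (5).

*Step 3: some family has no member contained in $X$.* There are at most $\Lambda^{d-1}$ sets $Y\subseteq X$ with $|Y|<d$. For each of them, a uniformly random sequence $u$ contains no good position with probability at most $e^{-\gamma t/4}\le\Lambda^{-d}$. Hence, some sequence $u$ contains a good position for every such $Y$.

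Suppose that $C\in\mathcal F_u$ and $C\subseteq X$. Start with $Y=\emptyset$ and repeat the following operation $d$ times: take a position $i$ of $u$ that is good for $Y$, and add to $Y$ the label of $C$ at that position. Since $C$ is conflict-free and $Y\subseteq C$, this label belongs to $X_i(Y)$. By (6), the total decrease of $\Phi$ is at least $d\gamma r/8>r\ln\Lambda$, which is impossible.

Thus, $X$ is not a solution. The proposition is proved.

We next compress the ground set, so that a large solution occupies most of it. The use of dispersers to amplify gaps in such problems goes back to Umans [14]. We need the explicit disperser of Ta-Shma, Umans, and Zuckerman [15], which has logarithmic seed length and logarithmic entropy loss. With error $1/4$, it gives the following.

**Fact B.** *There is an integer constant $c_0$ with the following property. Let $|U|\ge4$, let $1\le\Lambda\le|U|$ be an integer, and put $L=\lceil\log|U|\rceil^{c_0}$. In time polynomial in $|U|$, one can construct an integer $q\ge\Lambda/L$ and nonempty sets $H(\sigma)\subseteq\{0,\dots,q-1\}$, $\sigma\in U$, of size at most $L$, such that $H(X)=\bigcup_{\sigma\in X}H(\sigma)$ has at least $3q/4$ elements whenever $|X|\ge\Lambda$.*

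Taking $|X|=\Lambda$ shows that $q\le2\Lambda L$.

**Proposition 5.** *Replace every member $C$ of every family of a covering system on $U$ by $H(C)$. If the original system has a solution of size $s$, the new one has a solution of size at most $Ls$. If all original solutions have at least $\Lambda$ elements, all new solutions have at least $3q/4$ elements.*

**Proof.** If $X$ is an original solution, then $H(X)$ is a new solution. Conversely, if $Y$ is a new solution, then $X=\{\sigma:H(\sigma)\subseteq Y\}$ is an original solution and $H(X)\subseteq Y$. Both assertions now follow from Fact B. The proposition is proved.

## 6. LOWER BOUNDS FOR OPTIMIZATION UNDER THE INDEPENDENT CHECK

**Theorem 4.** *Assume ETH. There is a constant $c$ such that, for $\Delta(q)=(\log q)^c$, no polynomial-time procedure performs either of the following tasks for all sufficiently large $q$:*

*(a) among pairs with $q\le m\le q+\Delta(q)$, distinguish solvable pairs from those on which every algorithm recognizes at most $m$ test objects;*

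*(b) among pairs with $m=q$, distinguish solvable pairs from those on which every algorithm recognizes at most $q+\Delta(q)$ test objects.*

**Proof.** Apply Propositions 4 and 5 to a CNF from Fact A. Unless the CNF is found to be unsatisfiable, we obtain a covering system on $q$ elements. Here $L=\nu^{O(1)}$ and $\Lambda/L\le q\le2\Lambda L$, so

$$\log q=(1+o(1))\nu^{1/6}.$$

If the CNF is satisfiable, the system has a solution of size at most $s=rL=\nu^{O(1)}$. In the other case of Fact A, all solutions have at least $3q/4$ elements.

Put $g=3s+1$. For a suitable constant $c$ and all large $\nu$, we have $2g-1\le(\log q)^c$ and $g\le q/4$. Construct the tables of Section 3, taking $m=q+2g-1$ for (a) and $m=q$ for (b). By Theorem 2, the pair is solvable in the first case, while at most $q+2g-1$ objects can be recognized in the second.

The construction takes time $2^{O(\nu^{5/6})}$. A polynomial-time procedure for (a) or (b) would therefore contradict Fact A. The theorem is proved.

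The tables in this proof have size at most $2^{O((\log q)^5)}$, which need not be polynomial in the number of test objects. For tables of size polynomial in $q$, we obtain a weaker bound from a weaker assumption. It uses the following theorem of Dinur and Safra [6].

**Fact C.** *Fix $\eta\in(0,1)$. Given a covering system of size $N$ and an integer $s\ge1$, it is NP-hard to distinguish systems with a solution of size at most $s$ from systems in which every solution has size at least $2^{(\log N)^{1-\eta}}s$.*

**Theorem 5.** *Assume P ≠ NP, and fix $\varepsilon\in(0,1)$. Then the conclusions of Theorem 4 hold with*

$$\Delta(q)=q\,2^{-(\log q)^{1-\varepsilon}},$$

*even for pairs of size polynomial in $q$.*

**Proof.** Take an instance of Fact C with $\eta=\varepsilon/2$ and $4\le|U|\le N$. Put $\rho=2^{(\log N)^{1-\eta}}$ and $\Lambda=\lceil\rho s\rceil$. If $\Lambda>|U|$, the second alternative is impossible, because $U$ is a solution.

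Otherwise, apply Proposition 5 and then replace every element of the ground set by $N$ copies, in all sets containing it. Let $q$ be the size of the resulting ground set, and put $s'=NLs$. Under the first alternative, there is a solution of size at most $s'$. Under the second, every solution has at least $3q/4$ elements. Moreover,

$$N\le q\le2N^2L,\qquad s'/q\le L^2/\rho,\qquad L=(\log N)^{O(1)}.$$

Put $g=3s'+1$. For large $N$, we have

$$2g-1\le7qL^2/\rho\le\Delta(q)\le q/4.$$

Apply Theorem 2 with $m=q+2g-1$ for (a) and $m=q$ for (b). The tables are constructed in time polynomial in $N$. Since $N\le q$, their size is polynomial in $q$. The theorem is proved.

**Corollary.** *Make the assumption of Theorem 4 or Theorem 5, and take the corresponding $\Delta$. No polynomial-time method of choosing DNFs and nonnegative rational weights recognizes more than $\max(m,q)$ test objects on every solvable pair with $|m-q|\le\Delta(q)$ and large $q$. No such method recognizes more than $q+\Delta(q)$ test objects on every solvable pair with $m=q$ and large $q$.*

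**Proof.** Run the method for its polynomial time bound, check that the output is an algorithm of the family, and count the recognized objects. This would perform task (a) or (b), respectively. The corollary is proved.

Thus, on solvable pairs with equal test classes, the value

$$\varphi_{in}\ge\frac12+\frac1{2q}$$

is attainable in polynomial time, whereas under ETH the value

$$\varphi_{in}>\frac12+\frac{(\log q)^c}{2q}$$

cannot be guaranteed. The number of objects that can be gained over one half is determined up to a polylogarithmic factor. Whether an unbounded number can always be gained remains open.
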